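# Contextual Bandits with Knapsacks at Every Budget Under Limited Offline Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic contextual bandits with knapsacks when mean rewards and consumptions belong to general model classes. With $K$ actions, horizon $T$, budget $B$, optimal value $\mathrm{OPT}$ and model complexity $L$, the best known regret bounds are of order $(1+\mathrm{OPT}/B)\sqrt{KLT}$. We show that, up to logarithmic factors, the minimax regret is
$$\min\Big\{\mathrm{OPT},\ \sqrt{(\mathrm{OPT}/B)\,KLT}\Big\}$$
at every budget. Our algorithm does not know $\mathrm{OPT}$ and accesses the models only through offline regression. It refits them $O(\log\log T)$ times when $B$ and $\mathrm{OPT}$ are of order $T$, and polylogarithmically many times in general. The algorithm resembles the two-stage linear programming scheme of Simchi-Levi, Xu, and Zhao, but works in a setting in which pointwise confidence bounds are unavailable.

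## 1. Introduction

We consider the contextual bandits with knapsacks (CBwK) problem (Badanidiyuru, Langford, and Slivkins 2014). In each period, a decision maker sees a context, such as the features of a customer, and takes one of $K$ actions, such as posting a price vector. The action earns a random reward and consumes random amounts of $d$ resources. Each resource has a budget $B$ that must last for $T$ periods. The effect of contexts and actions on the outcomes has to be learned along the way.

For a policy class $\Pi$, Badanidiyuru et al. (2014) obtain regret $\widetilde O\big((1+\mathrm{OPT}/B)\sqrt{dKT\log|\Pi|}\big)$. They also exhibit instances on which learning is impossible when $B$ is below order $\sqrt{KT}$. Agrawal, Devanur, and Li (2016) make the dependence on $d$ logarithmic and give an efficient algorithm based on a classification oracle.

When the mean outcomes lie in known classes, Han et al. (2023) and Slivkins et al. (2024) use *online* regression, which updates the models in every period. Their guarantees also scale at least linearly in $1+\mathrm{OPT}/B$. Chzhen et al. (2023) and Guo and Liu (2025) develop methods for budgets as small as order $\sqrt T$.

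To our knowledge, this literature leaves two questions open.

1. Is the factor $1+\mathrm{OPT}/B$ necessary? It makes the bounds above vacuous for every $B\le\sqrt T$.
2. Can ordinary *offline* regression replace online regression? It can when there are no resources (Simchi-Levi and Xu 2022; see also Xu and Zeevi 2020, Qin and Zhang 2026).

We answer both questions.

### 1.1. Contributions

Let $L$ measure the difficulty of regression. For finite classes, it is the logarithm of the class size, up to a constant factor and an additive $\log(dT)$ term. We use $\widetilde O$ and $\widetilde\Theta$ to suppress logarithmic factors.

First, we give an algorithm with regret $\widetilde O\big(\sqrt{(\mathrm{OPT}/B)KLT}\big)$ for all $1\le B\le T$. The factor $1+\mathrm{OPT}/B$ is thus replaced by the geometric mean of its two terms. The improvement is polynomial whenever $\mathrm{OPT}$ and $B$ differ polynomially, in either direction.

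Second, the algorithm uses only offline regression on i.i.d. data. It needs $O(\log\log T)$ refits when $B$ and $\mathrm{OPT}$ are of order $T$, and never more than $O(\log^2T\log\log T)$. The new rate requires a guarantee of the kind that log-loss regression provides. With a squared-error guarantee and an upper bound on $\mathrm{OPT}$, the same method recovers the earlier rate.

Third, we prove a matching lower bound for every budget and every value $\mathrm{OPT}\le T/4$, using a single resource.

### 1.2. Challenges and Approaches

#### 1.2.1. Algorithmic techniques.

Our exploration rule can be written in a form that resembles the two-stage linear programming (2SLP) scheme of Simchi-Levi, Xu, and Zhao (2019), designed for bandits with knapsacks without contexts. Its first stage computes a pessimistic benchmark. For each action, its second stage finds the mixture that uses this action most while remaining competitive with the benchmark. The scheme then plays the average of these $K$ mixtures. This keeps the optimal mixture well sampled, so the estimates rarely need updating.

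The scheme relies on confidence intervals for each action. Offline regression only controls the average error under the rule that logged the data. Our rule runs in two stages at each context, on Lagrangian scores penalized by the inverse logging probability.

Small budgets create a further difficulty. A new model may declare a rarely tried, expensive action to be cheap, and trusting it could exhaust the budget. For this reason our second stage keeps the penalty and relaxes the benchmark, whereas the second stage of 2SLP is optimistic. The penalty in turn suppresses good actions whose consumption was once overestimated. We show that, outside a small exceptional set, their inverse probabilities satisfy a contracting recursion. A few refits at each accuracy level then remove the effect of earlier mistakes.

Several other ingredients come from earlier work:

- The second-stage solution is a form of inverse gap weighting (Abe and Long 1999, Foster and Rakhlin 2020).
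- Log loss and relative gaps were used for first-order regret by Foster and Krishnamurthy (2021), with online regression and no resources.
- Inverse-probability bonuses and penalties appear in Xu and Zeevi (2020) and Wang, Krishnamurthy, and Slivkins (2024).
- Resources are priced by multiplicative weights, as in Badanidiyuru, Kleinberg, and Slivkins (2018) and Immorlica et al. (2019).
- The schedule with $\log\log T$ levels goes back to Cesa-Bianchi, Dekel, and Shamir (2013).

#### 1.2.2. Lower bound techniques.

We refine the hidden context–action pair construction of Badanidiyuru et al. (2014). Our hidden pairs have only a slightly better ratio of reward to consumption than the other pairs. We place the difference in whichever outcome is rarer, and use many independent copies of the construction.

**Roadmap.** Section 2 defines the problem. Section 3 treats known distributions and fixes a normalization. Section 4 states the algorithms and the main results, and Section 5 concludes. The appendices contain the proofs.

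## 2. Problem Formulation

**CBwK setup.** Write $[K]=\{1,\dots,K\}$. In each of $T\ge4$ periods, a context $x$ is drawn independently from an unknown distribution. The decision maker observes it and selects $a\in\{0\}\cup[K]$. She then observes a reward in $[0,1]$ and a consumption vector in $[0,1]^d$. Given $(x,a)$, these outcomes are drawn from a fixed distribution, with means $f(x,a)$ and $g(x,a)=(g_i(x,a))_{i\in[d]}$. Action $0$ is the usual null action, which earns and consumes nothing.

A policy is *feasible* if it almost surely consumes at most $B$ units of each resource. Put $b=B/T$.

A *rule* $\pi$ assigns a distribution $\pi(\cdot|x)$ over actions to each context. With $\mathbb E_x$ denoting expectation over the context, let
$$r(\pi)=\mathbb E_x\sum_{a\in[K]}\pi(a|x)f(x,a),\qquad c_i(\pi)=\mathbb E_x\sum_{a\in[K]}\pi(a|x)g_i(x,a).$$

**Regime for regret analysis.** We assume only that $1\le B\le T$. All bounds are non-asymptotic, and we make no attempt to optimize numerical constants.

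**Offline regression.** Let $\delta=1/(10(d+1)T^2)$ and $\iota=\ln(1/\delta)$. For each $\mu\in\{f,g_1,\dots,g_d\}$, an oracle receives $n\le T$ i.i.d. observations logged by a fixed rule $q$. It returns a $[0,1]$-valued predictor $\hat\mu$. It is a *Hellinger oracle* if, with probability at least $1-\delta$,
$$\mathbb E_x\sum_{a\in[K]}q(a|x)\Big(\sqrt{\hat\mu(x,a)}-\sqrt{\mu(x,a)}\Big)^2\le \frac Ln.\tag{1}$$
It is a *squared-error oracle* if the same holds with $(\hat\mu-\mu)^2$ as the error. We take $L\ge\iota$ to be known. Since $L$ may depend on $T$, nonparametric rates are included.

If $\mu$ lies in a known finite class $\mathcal F$, log-loss minimization satisfies (1) with $L=2\ln(|\mathcal F|/\delta)$ (Lemma 2). A *refit* calls each of the $d+1$ oracles once.

## 3. Warm-up: Known Distributions

### 3.1. The Deterministic Linear Program

Let $\pi^*$ attain
$$v^*=\max\{r(\pi): c_i(\pi)\le b\text{ for all }i\in[d]\},$$
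and set $\mathrm{OPT}=Tv^*$. The expected time average of the rules used by a feasible policy satisfies these constraints. Hence $\mathrm{OPT}$ bounds the policy's expected reward. The *regret* is $\mathrm{OPT}$ minus that expected reward.

Any rule can be made to satisfy the constraints by mixing it with the null action. Therefore
$$r(\pi)\le v^*\max\{1,\ \max_ic_i(\pi)/b\}\quad\text{for every rule }\pi.\tag{2}$$

### 3.2. Resource Prices

By (2), an extra unit of every resource is worth at most $v^*/b$. Given a positive guess $\bar v\le1$, define
$$\kappa=\min\{1,2\bar v/b\},\qquad Z=\max\{1,2\bar v/b\},\qquad W=Z/\kappa.$$
We measure rewards in units of $\kappa$, writing $F=f/\kappa$ and $u=v^*/\kappa$. Prices lie in $\Lambda=\{\lambda\in\mathbb R_+^d:|\lambda|\le Z\}$, where $|\lambda|=\sum_i\lambda_i$. If $\bar v\ge v^*$, then
$$\kappa^2W=\kappa Z=2\bar v/b,\qquad u\le bZ/2\le1.\tag{3}$$

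There are two cases:

- **Case I** ($2\bar v\ge b$). Here $\kappa=1$, so $F\le1$, but prices may be large.
- **Case II** ($2\bar v<b$). Here $Z=1$, so $\lambda\cdot g\le1$, but $F$ may be large.

## 4. CBwK Under Limited Offline Regression

### 4.1. Upper Bounds

#### 4.1.1. The two-stage rule.

Suppose the predictors $\hat f,\hat g$ were fitted to data logged by $q$, and put $\hat F=\hat f/\kappa$. Fix an accuracy $\varepsilon\le1/2$, prices $\lambda\in\Lambda$ and a context $x$. Define $s(0)=0$ and, for $a\in[K]$,
$$s(a)=\hat F(x,a)-\lambda\cdot\hat g(x,a)-\big(2+\hat F(x,a)\big)\varphi(x,a),\qquad \varphi(x,a)=\frac{\varepsilon}{128K\,q(a|x)}.$$

*First stage.* Compute the pessimistic benchmark $s^\sharp=\max_{0\le a\le K}s(a)\ge0$ and a maximizer $a^\sharp$.

*Second stage.* For each $a\in[K]$, solve the following linear program over distributions $z$ on the actions:
$$\max z_a\quad\text{subject to}\quad\sum_{a'}z_{a'}s(a')\ge s^\sharp-\varepsilon(1+s^\sharp).$$
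Let $R(a)=(s^\sharp-s(a))/(1+s^\sharp)$. We use the solution that puts mass $\min\{1,\varepsilon/R(a)\}$ on $a$ and the rest on $a^\sharp$, where $\varepsilon/0=\infty$.

The distribution $p_\lambda(\cdot|x)$ is the average of these $K$ solutions.

#### 4.1.2. Description of the algorithms.

**Algorithm 1 (Contextual 2SLP).**

*Input:* a horizon $\tau\le T$, a budget $b\tau$ and a guess $\bar v$.

*Initialization:* Set
$$J=2+\lceil\log_8Z\rceil,\quad M=1+\lceil\log_2\log_2T\rceil,\quad N=\Big\lfloor\frac{\tau}{4JM}\Big\rfloor,\quad n_0=\lceil1024JWKL\rceil.$$
For $m\ge1$, set $n_m=\lceil\sqrt{Nn_{m-1}}\rceil$ and $\varepsilon_m=\frac12\sqrt{n_0/n_{m-1}}$. If $n_0>N$, play the null action throughout.

*Stopping rule:* Once some resource has less than one unit left, play only the null action.

*Policy:*

1. Play the rule $q(a|x)=1/(KZ)$, $a\in[K]$, for $n_0$ periods. Fit $\hat f,\hat g$ to these data.
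2. For each level $m=1,\dots,M$, run the following epoch $J$ times, with $\varepsilon=\varepsilon_m$, $\eta=\varepsilon/12$ and $n=n_m$.
   - *Pricing.* Let $w_1$ be uniform on $\{0,\dots,d\}$. For $t=1,\dots,n$, play $p_{\lambda_t}$ with $\lambda_t=Z(w_{t,i})_{i\in[d]}$ and observe the consumptions $y_{t,i}$. Put $y_{t,0}=b$ and update $w_{t+1,i}\propto w_{t,i}(1+\eta y_{t,i})$.
   - *Logging.* Play the fixed rule $q'=\frac1n\sum_tp_{\lambda_t}$ for $n$ periods.
   - *Refit.* Fit $\hat f,\hat g$ to these last $n$ observations, and replace $q$ by $q'$.
3. Play $q$ in all remaining periods.

Each period takes $O(TKd)$ arithmetic operations, in addition to evaluating the stored predictors at the current context. The next algorithm removes the need for a guess.

**Algorithm 2 (Unknown optimal value).** Let $J_*=2+\lceil\log_8(2/b)\rceil$ and $\Gamma=10^{12}J_*^2MKL/b$. Start with $\bar v=1$.

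1. Let $\tau=\lceil\Gamma/\bar v\rceil$. If fewer than $\tau$ periods remain, play the null action to the end. Otherwise run Algorithm 1 for $\tau$ periods as a test.
2. If the test earns less than $\bar v\tau/4$, halve $\bar v$ and return to step 1. Otherwise run Algorithm 1 with this guess on all remaining periods.

Every run respects its own budget $b\tau$, so both algorithms are feasible.

#### 4.1.3. Theoretical guarantees.

Below, $C$ denotes a numerical constant.

**Theorem 1.** *Run Algorithm 1 with $\tau=T$ and $\bar v\ge v^*$. It makes at most $1+JM=O(\log(2T/B)\log\log T)$ refits.*

*(i) With Hellinger oracles, its regret is at most $CJ\sqrt{M(\bar v/b)KLT}$.*

*(ii) With squared-error oracles, and with $WL$ used in place of $L$ in the algorithm, its regret is at most $CJ(1+\bar v/b)\sqrt{MKLT}$.*

The guess $\bar v=1$ is always valid. For $B=\Omega(T)$, it gives regret $O(\sqrt{KLT\log\log T})$ with $O(\log\log T)$ refits, under either kind of oracle.

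**Theorem 2.** *With Hellinger oracles, the regret of Algorithm 2 is at most*
$$C\log(2T/B)\sqrt{\log\log T}\cdot\sqrt{\frac{\mathrm{OPT}}{B}\,KLT}.$$
*It always makes $O(\log T\,\log(2T/B)\log\log T)$ refits. With probability at least $1-1/T$, it makes $O(\log(2T/\mathrm{OPT})\log(2T/B)\log\log T)$ refits.*

Appendices A and B contain the proofs.

### 4.2. Lower Bounds

**Theorem 3.** *Let $K\ge2$ and $D\ge1$ be integers, and let $1\le B\le T$ and $0<V\le T/4$. There is a family of at most $(KT/B)^D$ instances with one resource and a common context distribution, all having $\mathrm{OPT}=V$, with the following property. Every feasible policy, even one that knows the family, has regret at least*
$$\frac1{444}\min\Big\{V,\ \sqrt{\frac VB\,KDT}\Big\}$$
*on some instance of the family.*

*Proof idea.* The contexts form $D$ blocks, and each block hides one context–action pair. All other pairs have a ratio of reward to consumption that is smaller by a factor $1-\Delta$. The budget is just enough to play the hidden pairs whenever possible.

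There are about $KDT/\max\{V,B\}$ pairs, and testing one requires about $\Delta^{-2}$ occurrences of the rarer outcome. The policy sees only about $\min\{V,B\}$ such occurrences in total. It therefore cannot locate the hidden pairs when $\Delta^2$ is a small multiple of $KDT/(VB)$, and it loses order $\Delta V$. Appendix C gives the full proof.

### 4.3. Implications

**The minimax rate.** Consider classes of cardinality at most $e^{L_0}$, where $L_0\ge\ln(KT/B)$. For $\mathrm{OPT}\le T/4$, Theorems 2 and 3 identify the minimax regret over such classes as
$$\widetilde\Theta\big(\min\{\mathrm{OPT},\sqrt{(\mathrm{OPT}/B)KL_0T}\}\big).$$

**When learning is possible.** Up to logarithmic factors, regret $o(\mathrm{OPT})$ is achievable exactly when $B\cdot\mathrm{OPT}\gg KL_0T$. The familiar requirement $B\gg\sqrt T$ corresponds to $\mathrm{OPT}\approx B$. If $\mathrm{OPT}=\Theta(T)$ and $K,L_0$ are fixed, a polylogarithmic budget suffices. In that case the regret at $B=\sqrt T$ is $\widetilde\Theta(T^{3/4})$, whereas the earlier rate is linear.

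**The price of contexts.** Without contexts, the rate is $\sqrt{K\,\mathrm{OPT}}+\mathrm{OPT}\sqrt{K/B}$ (Badanidiyuru et al. 2018). This is of order $\sqrt{(\mathrm{OPT}/B)K\max\{B,\mathrm{OPT}\}}$. Apart from the factor $L_0$, contexts replace $\max\{B,\mathrm{OPT}\}$ by $T$.

## 5. Concluding Remarks

We have determined the minimax regret of realizable CBwK up to logarithmic factors, and attained it with few offline refits.

Three limitations remain. First, the upper bounds need realizability, so they do not improve the agnostic guarantees of Badanidiyuru et al. (2014) and Agrawal et al. (2016). Second, the prices change in every pricing period, so the algorithm limits refits rather than switches or batches. Third, we do not know whether the logarithmic factors in the regret and in the number of refits are necessary.

## Appendix A. Proof of Theorem 1

### A.1. Preliminary Lemmas

The following two facts are standard.

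**Lemma 1.** *Let $Y_1,\dots,Y_n\in[0,1]$ be adapted, with conditional means $\mu_t$, and let $0<\eta\le1$. Each of the following holds with probability at least $1-\delta$:*
$$\text{(i) }\sum_tY_t\ge(1-\eta)\sum_t\mu_t-\frac\iota\eta,\qquad\text{(ii) }\sum_tY_t\le(1+\eta)\sum_t\mu_t+\frac\iota\eta.$$

*Proof.* Since $e^z\le1+z+z^2$ for $|z|\le1$, the conditional mean of $e^{\pm\eta Y_t}$ is at most $e^{(\pm\eta+\eta^2)\mu_t}$. Apply Markov's inequality to the resulting supermartingales. ∎

**Lemma 2.** *Suppose the true mean $\mu$ belongs to a finite class $\mathcal F$. A minimizer over $\mathcal F$ of the empirical loss $-y\ln\mu'-(1-y)\ln(1-\mu')$ satisfies (1) with $L=2\ln(|\mathcal F|/\delta)$.*

*Proof.* Fix $\mu'\in\mathcal F$, and let $X$ be its loss minus the loss of $\mu$ on one observation. The weighted AM–GM inequality gives
$$\mathbb E[e^{-X/2}\mid x,a]\le\sqrt{\mu\mu'}+\sqrt{(1-\mu)(1-\mu')}\le1-\tfrac12\big(\sqrt\mu-\sqrt{\mu'}\big)^2.$$
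If $\mu'$ violates (1), its empirical loss is thus at most that of $\mu$ with probability at most $e^{-L/2}$. Take a union bound over $\mathcal F$. ∎

### A.2. Key Definitions

Assume $\bar v\ge v^*$ and $n_0\le N$. Then $n_m$ is nondecreasing and at most $N$, and $\varepsilon_m$ is nonincreasing with $\varepsilon_1=1/2$. We analyze a virtual run that ignores the stopping rule.

The *clean event* is the event that every oracle call meets its guarantee and that, in every pricing phase, Lemma 1(i) holds for each sequence $(y_{t,i})_t$ and Lemma 1(ii) holds for $(w_t\cdot y_t)_t$. We work on this event.

Let $d_\sigma(z,z')=(\sqrt{z+\sigma}-\sqrt{z'+\sigma})^2$. This quantity decreases in $\sigma$ and is at most $(z-z')^2/(4\sigma)$. Hellinger oracles therefore give
$$\mathbb E_x\sum_aq\,d_\kappa(\hat f,f)\le L/n',\qquad\mathbb E_x\sum_aq\,d_{1/Z}(\hat g_i,g_i)\le L/n',\tag{4}$$
where $n'$ is the sample size of the latest fit. Squared-error oracles give (4) with $WL$ in place of $L$. The proof uses only (4), and $\sqrt{W\bar v/b}=Z/\sqrt2$. Part (ii) of the theorem thus follows from the proof of part (i).

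Fix an epoch of level $m$. Write $\varepsilon=\varepsilon_m$ and $\gamma=K/\varepsilon$, so that $\varphi=1/(128\gamma q)$. For $\lambda\in\Lambda$ and a pair $(x,a)$ with $a\in[K]$, define
$$\omega=1+F,\qquad\chi=\lambda\cdot g,\qquad\hat\chi=\lambda\cdot\hat g,\qquad\ell=F-\chi,$$
$$h_0=d_\kappa(\hat f,f)/\kappa,\qquad h_1=\sum_i\lambda_id_{1/Z}(\hat g_i,g_i),\qquad\xi=(h_0+h_1)/\varphi.$$
We add a subscript $\lambda$ when needed. By (4), simultaneously for all $\lambda\in\Lambda$,
$$\mathbb E_x\sum_a\xi_\lambda\le\frac{256WKL}{n'\varepsilon}\le\frac{n_0}{4Jn'\varepsilon}\le\begin{cases}\varepsilon_m/J&\text{in the first epoch of level }m,\\ \varepsilon_{m+1}/J&\text{in its other epochs.}\end{cases}\tag{5}$$

We have $d_1(\hat F,F)=h_0$. The triangle inequality in $\mathbb R^d$ gives $d_1(\hat\chi,\chi)\le d_{|\lambda|/Z}(\hat\chi,\chi)\le h_1$. It follows that
$$\hat F-F\le2\sqrt{h_0(1+\hat F)},\qquad\chi-\hat\chi\le2\sqrt{h_1(1+\hat\chi)}+h_1.$$
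By AM–GM,
$$\hat F-F\le\varphi(1+\hat F)+\frac{h_0}\varphi,\qquad\chi-\hat\chi\le\varphi+\frac{h_1}\varphi(1+\hat\chi+\varphi).\tag{6}$$
Both inequalities also hold with hatted and unhatted quantities exchanged.

Finally, write $\langle\psi\rangle=\mathbb E_x\sum_{a\in[K]}\pi^*(a|x)\psi(x,a)$. Note that $\langle\omega\rangle\le1+u\le2$.

### A.3. One Context

**Lemma 3.** *In every epoch, the following hold for all $\lambda\in\Lambda$, all $x$ and all $a\in[K]$.*

*(a) $\varphi\le Z/64$, $R\le2Z$, $1/p_\lambda\le K+\gamma R$, and $1/q'\le2\gamma Z$.*

*(b) $\sum_{a\in[K]}p_\lambda\ell\ge(1-\varepsilon)s^\sharp-\varepsilon-3\sum_{a\in[K]}\xi$.*

*(c) $\ell-s\le5\varphi\omega+\xi(1+\chi+\varphi)$, and $(\ell-s^\sharp)_+\le5\omega\min\{1,\varphi\}+3\xi$.*

*(d) $\omega R\le2(s^\sharp-\ell)_++2(\ell-s)$.*

*Proof.* (a) We argue by induction that $1/q\le2\gamma Z$. This holds for the initial rule, and $\gamma$ never decreases. It implies $\varphi\le Z/64$.

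In Case I we have $\hat F\le1$, and in Case II we have $\varphi\le1$. In both cases $-s\le\hat\chi+3\varphi\le2Z$, so $R\le\max\{1,-s\}\le2Z$. By construction, $1/p_\lambda\le\max\{K,\gamma R\}\le2\gamma Z$. Averaging over the pricing phase gives the same bound for $1/q'$.

In particular, $\chi,\hat\chi,\varphi\le1$ in Case II.

(b) By (6), $s-\ell\le\xi(1+\hat\chi+\varphi)$. We claim that $p_\lambda(1+\hat\chi+\varphi)\le3$. This is immediate in Case II. In Case I, we have $1+\hat\chi+\varphi\le2+(s^\sharp-s)$, and the second-stage constraint gives $p_\lambda(s^\sharp-s)\le\varepsilon(1+s^\sharp)\le1$. This proves the claim. Now use $\sum_ap_\lambda s\ge s^\sharp-\varepsilon(1+s^\sharp)$.

(c) By (6), $F-\hat F\le\varphi\omega+h_0/\varphi$. We deduce that
$$F-(1-\varphi)\hat F\le2\varphi\omega+h_0/\varphi.$$
In Case I this uses $\hat F\le1$. In Case II, write the left side as $(1-\varphi)(F-\hat F)+\varphi F$. Adding $2\varphi$ and the bound on $\hat\chi-\chi$ from (6) proves the first inequality.

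The second inequality follows from the first when $\chi,\varphi\le1$. Otherwise we are in Case I. If $\chi>1$, then $\ell<0\le s^\sharp$. If $\varphi>1$, then $\ell-s^\sharp\le1$.

(d) The right side equals $2(s^\sharp-s)+2(\ell-s^\sharp)_+$. In Case I the inequality follows from $\omega\le2$. In Case II it follows from $R\le2$ and
$$\omega\le2+\ell\le2(1+s^\sharp)+(\ell-s^\sharp)_+.\qquad∎$$

### A.4. One Epoch

Let $U=\langle\omega\min\{1,\varphi\}\rangle$. This measures how poorly the latest data cover $\pi^*$.

**Lemma 4.** *Suppose $U\le9\varepsilon$ in an epoch, and let $\bar\lambda=\frac1n\sum_t\lambda_t$.*

*(a) $r(q')/\kappa\ge u-54\varepsilon$, and $c_i(q')\le b+216\varepsilon/Z$ for every $i$.*

*(b) There are a set $\mathcal B$ of pairs and a function $A\ge0$ such that*
$$\langle\omega\mathbf 1_{\mathcal B}\rangle\le2\,\mathbb E_x\sum_a\xi_{\bar\lambda},\qquad\langle A\rangle\le248K,\qquad\frac\omega{q'}\le A+\frac18\cdot\frac\omega q\ \text{ outside }\mathcal B.$$

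*Proof.* **Step 1: a lower bound on the Lagrangian.** Define
$$\mathcal L(\lambda)=r(p_\lambda)/\kappa-\lambda\cdot c(p_\lambda)+b|\lambda|,\qquad S(\lambda)=\mathbb E_xs^\sharp_\lambda+b|\lambda|.$$
Feasibility of $\pi^*$ gives $\langle\ell_\lambda\rangle+b|\lambda|\ge u$. Since $s^\sharp\ge0$, we obtain $S(\lambda)\ge u+\langle s^\sharp-\ell\rangle$. Lemma 3(c) and (5) give $\langle(\ell-s^\sharp)_+\rangle\le48\varepsilon$. Together with Lemma 3(b), this yields
$$S(\lambda)\ge u+\langle(s^\sharp_\lambda-\ell_\lambda)_+\rangle-48\varepsilon,\qquad\mathcal L(\lambda)\ge(1-\varepsilon)S(\lambda)-4\varepsilon.\tag{7}$$
As $u\le1$, it follows that $\mathcal L(\lambda)\ge u-53\varepsilon$ for every $\lambda\in\Lambda$.

**Step 2: an upper bound on its average.** Start the unnormalized weights at one. Their final sum is at most $(d+1)\exp(\e\eta\sum_tw_t\cdot y_t)$, while weight $i$ is at least $\exp((\eta-\eta^2)\sum_ty_{t,i})$. Hence
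$$\sum_tw_t\cdot y_t\ge(1-\eta)\sum_ty_{t,i}-\iota/\eta\quad\text{for }0\le i\le d.$$
Put $c_0\equiv b$ and $X=\max_{0\le i\le d}c_i(q')$. Combining the last display with the two concentration bounds in the clean event gives
$$\frac1n\sum_t\sum_{i=0}^dw_{t,i}\,c_i(p_{\lambda_t})\ge(1-3\eta)X-\frac{3\iota}{\eta n}.$$
Let $\bar{\mathcal L}=\frac1n\sum_t\mathcal L(\lambda_t)$. We have $3\eta Zb\le\varepsilon/2$ by (3). Also $n\ge n_0/(4\varepsilon^2)\ge72Z\iota/\varepsilon^2$, so $3Z\iota/(\eta n)\le\varepsilon/2$. Therefore
$$\bar{\mathcal L}\le r(q')/\kappa-\tfrac34Z(X-b)+\varepsilon\le u-\tfrac14Z(X-b)+\varepsilon,\tag{8}$$
where the second inequality uses (2) and (3). Since $X\ge b$ and $\bar{\mathcal L}\ge u-53\varepsilon$, part (a) follows.

**Step 3: the optimal rule has small gaps.** By (7) and (8),
$$\frac1n\sum_tS(\lambda_t)\le\frac{u+5\varepsilon}{1-\varepsilon}\le u+12\varepsilon.$$
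Define $G=\frac1n\sum_t(s^\sharp_{\lambda_t}-\ell_{\lambda_t})_+$. The first inequality in (7) gives $\langle G\rangle\le60\varepsilon$.

**Step 4: the recursion.** The function $\ell_\lambda-s_\lambda$ is affine in $\lambda$. Convexity of $z\mapsto1/z$ and Lemma 3(a),(d) thus give
$$\omega/q'\le K\omega+2\gamma G+2\gamma(\ell_{\bar\lambda}-s_{\bar\lambda}).$$

In Case II, let $\mathcal B$ be empty. In Case I, let $\mathcal B=\{\xi_{\bar\lambda}>1\}$. The bound on $\langle\omega\mathbf 1_{\mathcal B}\rangle$ holds because $\omega\le2$ in Case I. In that case we also have $\bar\lambda\cdot g\le1-\ell_{\bar\lambda}\le1+G$. In both cases, Lemma 3(c) yields
$$\ell_{\bar\lambda}-s_{\bar\lambda}\le6\varphi\omega+3\xi_{\bar\lambda}+G\quad\text{outside }\mathcal B.$$
Set $A=K\omega+4\gamma G+6\gamma\xi_{\bar\lambda}$. Then $\langle A\rangle\le(2+240+6)K$. Since $12\gamma\varphi\le1/(8q)$, part (b) follows. ∎

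### A.5. One Level

**Lemma 5.** *Every epoch satisfies $U\le9\varepsilon$.*

*Proof.* We show by induction that at the start of level $m$ there is a set $\mathcal B_0$ with
$$\langle\omega\mathbf 1_{\mathcal B_0}\rangle\le4\varepsilon_m,\qquad\langle\mathbf 1_{\mathcal B_0^c}\,\omega/q\rangle\le384K.\tag{9}$$
For $m=1$, take $\mathcal B_0$ to be the set of all pairs.

Assume (9). Let $q_0$ be the rule at the start of the level. Let $q_j$ and $\mathcal B_j$ be the rule and the exceptional set produced by its $j$th epoch.

**Within the level.** Put $\mathcal C_j=\mathcal B_0\cup\dots\cup\mathcal B_j$. We claim that for $0\le j\le J$,
$$\langle\omega\mathbf 1_{\mathcal C_j}\rangle\le(4+2j/J)\varepsilon_m,\qquad\langle\mathbf 1_{\mathcal C_j^c}\,\omega/q_j\rangle\le384K.\tag{10}$$
For $j=0$ this is (9). If it holds for $j-1$, then in epoch $j$,
$$U\le6\varepsilon_m+\frac{\varepsilon_m}{128K}\cdot384K=9\varepsilon_m.$$
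So Lemma 4 applies. Together with (5) and the inequality $248+384/8\le384$, it gives (10) for $j$.

**Passing to the next level.** The set $\mathcal C_1$ may be too large for the next accuracy, so we must discard it. By (10) and Lemma 3(a),
$$\langle\omega/q_1\rangle\le384K+6\varepsilon_m\cdot2\gamma Z\le396KZ.$$
Let $\mathcal B'=\mathcal B_2\cup\dots\cup\mathcal B_J$. The second line of (5) gives $\langle\omega\mathbf 1_{\mathcal B'}\rangle\le2\varepsilon_{m+1}$. Iterate Lemma 4(b) over epochs $2,\dots,J$. Since $8^{J-1}\ge8Z$,
$$\langle\mathbf 1_{(\mathcal B')^c}\,\omega/q_J\rangle\le\frac{396KZ}{8^{J-1}}+\frac87\cdot248K\le384K.$$
This is (9) for level $m+1$. ∎

### A.6. Putting Everything Together

Let $\pi_t$ be the rule in force in period $t$ of the actual run, and let $\Phi=J\sqrt{M(\bar v/b)KL\tau}$.

**Proposition 1.** *If $\bar v\ge v^*$, then with probability at least $1-3(d+1)\tau\delta$,*
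$$\sum_{t\le\tau}r(\pi_t)\ge v^*\tau-10^5\Phi.$$

*Proof.* If $n_0>N$, then $\tau\le4JMn_0$. By (3), we get $v^*\tau\le\kappa\tau\le\kappa\sqrt{4JMn_0\tau}\le91\Phi$, which suffices.

Otherwise put $\bar\varepsilon=\sqrt{n_0/N}$. Since $N\ge\tau/(8JM)$ and $n_0\le1025JWKL$, equation (3) gives
$$\kappa\tau\bar\varepsilon\le129\Phi.\tag{11}$$

Each level satisfies $n_m\varepsilon_m\le\sqrt{Nn_0}=N\bar\varepsilon$, so $\sum_m2Jn_m\varepsilon_m\le\tau\bar\varepsilon/2$. Moreover, $n_{M-1}\ge N^{1-2^{-(M-1)}}\ge N/2$, so $\varepsilon_M\le\bar\varepsilon/\sqrt2$. Steps 1 and 2 of the algorithm finish by period $5\tau/8$.

Define
$$\eta'=\sqrt{\iota/(b\tau)},\qquad\alpha=280\bar\varepsilon/(Zb)+3\eta'.$$
By (3) and (11), $v^*\alpha\tau\le140\kappa\tau\bar\varepsilon+3\Phi\le18063\,\Phi$. If $\alpha>1/4$, then $v^*\tau\le4v^*\alpha\tau$ and we are done.

Suppose $\alpha\le1/4$, and let $\tau'=\lfloor(1-\alpha)\tau\rfloor\ge5\tau/8$. In each epoch, the rules of the pricing phase average to $q'$. Lemma 4(a) therefore controls both phases of every epoch, as well as step 3. Step 1 loses at most $n_0\le\tau\bar\varepsilon$ in normalized reward, and its mean consumption is at most $n_0/Z$. Over the first $\tau'$ periods of the virtual run, we obtain
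$$\sum_tr(\pi_t)\ge v^*\tau'-70\kappa\tau\bar\varepsilon,\qquad\sum_tc_i(\pi_t)\le b\tau'+280\tau\bar\varepsilon/Z\le(1-3\eta')b\tau.$$

Apply Lemma 1(ii) with $\eta'$ to each resource. The realized consumption over these periods is at most $(1-\eta')b\tau\le b\tau-1$. The stopping rule is therefore not triggered, and the actual and virtual runs agree through period $\tau'$. Later rewards are nonnegative, so the total loss is at most
$$v^*(\alpha\tau+1)+70\kappa\tau\bar\varepsilon\le10^5\Phi.$$
We used at most $3(d+1)\tau$ events, each with failure probability at most $\delta$. ∎

The expected reward equals $\mathbb E\sum_tr(\pi_t)$, and this sum is always nonnegative. For $\tau=T$, the failure event adds at most $\mathrm{OPT}/T\le\Phi$ to the regret. This proves Theorem 1. ∎

## Appendix B. Proof of Theorem 2

Assume $v^*>0$, since otherwise the regret is zero. Consider a test with $\bar v\ge v^*$, and let $Y$ be its realized reward. By the choice of $\Gamma$, both $\bar v\tau$ and $b\tau$ are at least $128\iota$, and
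$$10^5\Phi\le\sqrt{\Gamma\bar v\tau}/10\le\bar v\tau/8.$$

**A valid guess stays valid.** Suppose $v^*>\bar v/2$. Proposition 1 gives $\sum_tr(\pi_t)\ge3\bar v\tau/8$. Lemma 1(i) with $\eta=1/4$ then gives
$$Y\ge\tfrac9{32}\bar v\tau-4\iota\ge\bar v\tau/4.$$
So the guess is not halved.

**A large guess is rejected.** Suppose $v^*\le\bar v/32$. The test consumes at most $b\tau$ of each resource. Lemma 1(i) with $\eta=1/2$ gives $\sum_tc_i(\pi_t)\le2b\tau+4\iota\le3b\tau$. Applying (2) to the average rule gives $\sum_tr(\pi_t)\le3v^*\tau$. Lemma 1(ii) with $\eta=1$ then gives
$$Y\le6v^*\tau+\iota<\bar v\tau/4.$$

The run lengths sum to at most $T$. Hence, with probability at least $1-1/T$, these statements hold for all tests and Proposition 1 holds for the final run. On this event every guess is at least $v^*$, and an accepted guess is at most $32v^*$.

The test lengths, including that of a last test that does not fit, sum to at most $4\Gamma/v^*$. The loss outside the final run is therefore at most
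$$\min\{\mathrm{OPT},4\Gamma\}\le2\sqrt{\Gamma\,\mathrm{OPT}}.$$
The final run loses at most $\sqrt{32\,\Gamma\,\mathrm{OPT}}/10$, and the failure event contributes at most $v^*$. The regret is thus at most $4\sqrt{\Gamma\,\mathrm{OPT}}$, which is the stated bound.

There are always $O(\log T)$ runs, and there are $O(\log(2/v^*))$ runs on the event above. Each makes at most $1+J_*M$ refits. ∎

## Appendix C. Proof of Theorem 3

**Step 1: the instances.** Set
$$H=\max\Big\{1,\Big\lfloor\frac{T}{4\max\{V,B\}}\Big\rfloor\Big\},\qquad\rho=\frac{HV}T,\qquad\mu=\frac{HB}T,\qquad\Delta=\min\Big\{\frac12,\frac1{111}\sqrt{\frac{KDT}{VB}}\Big\}.$$
Then $\rho,\mu\le1$, $\nu:=\min\{\rho,\mu\}\le1/4$, and $T/(8\max\{V,B\})\le H\le T/B$.

Contexts are uniform on $[D]\times[H]$, and the first coordinate is called the block. An instance specifies one hidden pair $\theta_j=(x_j,a_j)$ in each block $j$, with $a_j\in[K]$. There are $(HK)^D$ instances.

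Rewards and consumptions are independent Bernoulli variables. Their means are $(\rho,\mu)$ at hidden pairs. At all other non-null pairs, the means are
$$\big((1-\Delta)\rho,\ \mu\big)\ \text{ if }\rho\le\mu,\qquad\big(\rho,\ \mu/(1-\Delta)\big)\ \text{ if }\rho>\mu.$$

The ratio of mean reward to mean consumption is $V/B$ at hidden pairs and $(1-\Delta)V/B$ elsewhere. The rule that plays exactly the hidden pairs consumes $\mu/H=b$ per period. Hence $\mathrm{OPT}=V$.

**Step 2: reduction to counting.** Fix a feasible policy, and draw the instance uniformly at random. Let $Q$ be the number of plays of hidden pairs. The expected reward is at most $(1-\Delta)V+\Delta\rho\,\mathbb EQ$. The average regret is therefore at least
$$\Delta\rho\,(T/H-\mathbb EQ).\tag{12}$$
Each non-null play consumes at least $\mu$ in expectation. So the expected number of non-null plays is at most $B/\mu=T/H$.

Let $\psi_t(x)$ be the action that the policy would take at context $x$ in period $t$, given its history and random seed. Then
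$$\mathbb EQ=\frac1{DH}\sum_{t=1}^T\sum_{j=1}^D\Pr(\psi_t(x_j)=a_j).\tag{13}$$

**Step 3: one block.** Let $m=8T/(HD)$. By Markov's inequality, the probability that block $j$ receives more than $m$ non-null plays is at most $1/8$ on average over $j$.

Fix $j$ and the hidden pairs of the other blocks. Let $P_{\theta_j}$ be the law of the transcript, including the seed, cut just before the outcome of the $(\lfloor m\rfloor+1)$st non-null play in block $j$. Let $P_0$ be the corresponding law when block $j$ has no hidden pair.

Let $E_t(\theta_j)$ be the event that $\psi_t(x_j)=a_j$ and that block $j$ has received at most $m$ non-null plays before period $t$. This event is determined by the cut transcript. Since $P_0$ does not depend on $\theta_j$, the average of $P_0(E_t(\theta_j))$ over $\theta_j$ is at most $1/K\le1/2$.

The two laws differ only at the pair $\theta_j$, where one Bernoulli mean differs from $\nu$ by at most $2\nu\Delta$. Each play of this pair contributes at most
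$$\frac{(2\nu\Delta)^2}{\nu(1-\nu)}\le6\nu\Delta^2$$
to $\mathrm{KL}(P_0\|P_{\theta_j})$. By the chain rule, the average divergence over the $HK$ choices of $\theta_j$ is at most
$$\frac{6\nu\Delta^2m}{HK}=\frac{48\Delta^2\min\{V,B\}}{HKD}\le\frac{384\Delta^2VB}{KDT}\le\frac1{32}.$$
Pinsker's and Jensen's inequalities bound the average total variation distance by $1/8$. The average of $P_{\theta_j}(E_t(\theta_j))$ is thus at most $5/8$.

**Step 4: conclusion.** Adding the probability of exceeding $m$ plays and substituting in (13) gives $\mathbb EQ\le\frac34T/H$. By (12), some instance has regret at least
$$\frac{\Delta V}4\ge\frac1{444}\min\Big\{V,\ \sqrt{\frac VB\,KDT}\Big\}.\qquad∎$$
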